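# THE PRICE OF A DEADLINE FOR SAMPLE MEANS OF INDEPENDENT REPLICATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that independent, identically distributed replications are generated until $c$ units of computer time are spent, and that the completed outputs are averaged. Error bounds for this average are usually derived for a fixed sample size, although the number of completed replications may depend on the outputs. We determine, up to absolute constants, how much this can cost. A bound that fails with probability at most $\delta\le 1/2$ at each fixed sample size fails at the deadline with probability $O(\delta\log^2(1/\delta))$, and this order is attained. The upper bound holds at every budget, with no moment condition and with arbitrary dependence between an output and its run time. We also characterize the run-time distributions for which the loss vanishes as $c\to\infty$ for every output. The main tool is a maximal inequality for the quantiles of an arbitrary random walk.

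## 1 INTRODUCTION

Suppose that a quantity $\alpha=EX$ is to be computed by replicating $X$, and that one replication takes a random time $\tau$. A budget of $c$ time units yields a random number $N(c)$ of replications, whose average is $\alpha(c)$. Typically $X$ and $\tau$ are dependent, so $\alpha(c)$ is not an ordinary sample mean even when $N(c)$ is given.

Glynn and Whitt (1992) assess $\alpha(c)$ through a central limit theorem. Glynn and Juneja (2008, 2013) use the exponential decay rate of $P(|\alpha(c)-\alpha|>\epsilon)$, and give an exact asymptotic under joint exponential moments and a density condition. They also observe that the rate can be zero when $\tau$ is heavy tailed, because one long run may absorb the budget. See Chi (2007) and Zamparo (2023) for related results on renewal-reward processes.

The user, however, sees $N(c)$, and reports a wider error bound when it is small. This suggests a different form of their question. Let $S_n$ be the sum of the first $n$ outputs, and let $\epsilon_1,\epsilon_2,\ldots$ be any numbers such that

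$$P(S_n/n-\alpha\ge\epsilon_n)\le\delta\qquad\text{for every } n. \tag{1}$$

They may come from Chernoff's bound, from a heavy-tail inequality, or from the exact distribution of $S_n$. How much of this guarantee survives when $n$ is replaced by $N(c)$? All of it does if $X$ and $\tau$ are independent. For a general stopping time none of it need survive, by the law of the iterated logarithm.

In this article we prove that, for $\delta\le1/2$, (1) implies

$$P\big(N(c)\ge1,\ \alpha(c)-\alpha\ge\epsilon_{N(c)}\big)\le 75\,\delta\log^2(2/\delta) \tag{2}$$

for every joint distribution of $(X,\tau)$ and every $c$. We also prove that the squared logarithm cannot be improved. More precisely, among problems with $EN(c)\le M$, where $M\ge1$, the worst failure probability is of exact order

$$\delta\,\log(2/\delta)\,\min\{\log(2/\delta),\ \log(M+2)\}.$$

The possible damage thus grows with the budget until about $1/\delta$ replications are expected, and then stops growing. Our constants are not optimized, and (2) is informative only for small $\delta$.

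The mathematical difficulty is that (1) supplies no moments, no martingale and no regularity of $\epsilon_n$ in $n$. We show that none is needed. For every random walk, the probability of exceeding its upper $\delta$-quantile at some time between $n$ and $2n$ is $O(\delta\log(1/\delta))$, which is the order known for Brownian motion.

Section 2.2 proves this inequality and the sharp bound. Section 2.3 shows that the loss vanishes as $c\to\infty$, for all outputs, exactly when $cP(\tau>c)/E\min(\tau,c)\to0$. Section 2.4 treats parallel processors, ratio estimators and quantiles. Two supporting proofs are in the appendix in Section 3.

The established finite-sample approach to random sample sizes uses bounds that hold simultaneously over $n$ (Darling and Robbins 1967, Howard et al. 2021). Deep, Bassamboo and Juneja (2025) take this route for a cost budget, with costs independent of the outputs. The closest inequality we know is that of Garivier (2013), in which Chernoff's bound loses a factor of order $\log(1/\delta)\log n$ over the first $n$ sample sizes. These results rest on exponential supermartingales, and their loss is unbounded in $n$. The loss in (2) is bounded in $n$ and is measured against the exact tail probability. Chen (2008) obtains intervals with no loss for truncated inverse sampling, a special budget rule. We are not aware of an earlier distribution-free bound like (2), or of a matching example. The ideas borrowed for the proofs are credited where they are used.

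## 2 FRAMEWORK

### 2.1 Preliminaries

The following is our only standing assumption.

**Assumption 1** *The vectors $((X_i,\tau_i):i\ge1)$ are independent copies of $(X,\tau)$, where $X$ is real valued, $0\le\tau<\infty$ and $P(\tau>0)>0$.*

Write $S_n=X_1+\cdots+X_n$ and $T_n=\tau_1+\cdots+\tau_n$, with empty sums equal to zero. Then $N(c)=\max\{n:T_n\le c\}$ is finite, and $\alpha(c)=S_{N(c)}/N(c)$ when $N(c)\ge1$. Define

$$G_n(s)=P(S_n\ge s),\qquad p_n=G_n(S_n).$$

Thus $p_n$ is the exact fixed-sample tail probability of the observed sum, and $p_0=1$. It is defined even when $X$ has no mean. Under (1), the event in (2) is contained in $\{p_{N(c)}\le\delta\}$, so we work with $p_{N(c)}$ throughout. Lower deviations are handled by replacing $X$ with $-X$.

An *exceedance at $n$* is an event of the form $\{S_n\ge b\}$ or $\{S_n>b\}$. Of two exceedances at the same $n$, one contains the other. For $0<\delta<1$ and $n\ge1$, the event $\{p_n\le\delta\}$ is an exceedance at $n$, and

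$$\delta-\max_sP(S_n=s)\le P(p_n\le\delta)\le\delta. \tag{3}$$

The maximum in (3) is zero if $X$ has no atoms. It tends to zero as $n\to\infty$ whenever $X$ is not constant (Petrov 1995, Chapter 2).

We write $I(A)$ for the indicator of $A$, and put $L=\log(2/\delta)$.

### 2.2 A Bound of Sharp Order for Independent Identically Distributed Random Vectors

Let $\Pi(\delta,M)$ be the supremum of $P(p_{N(c)}\le\delta)$ over all distributions satisfying Assumption 1 and all budgets $c$ with $EN(c)\le M$. Our main result is the following.

**Theorem 1** *Let $0<\delta\le1/2$ and $1\le M\le\infty$, and put $\Lambda=\min\{L,\log(M+2)\}$. Then*

$$\frac{\delta L\Lambda}{6000}\ \le\ \Pi(\delta,M)\ \le\ 75\,\delta L\Lambda. \tag{4}$$

*The lower bound holds even if $X$ must take finitely many values and $\tau$ must be a function of $X$.*

Here is the consequence for large deviations. Let $\mathcal I(x)=\sup_{\theta\ge0}(\theta x-\log Ee^{\theta X})$. Chernoff's inequality gives $p_n\le\exp(-n\mathcal I(S_n/n))$. Hence, for all $y\ge1$ and all $c$,

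$$P\big(N(c)\ge1,\ N(c)\,\mathcal I(\alpha(c))\ge y\big)\le75(1+y)^2e^{-y}.$$

So Cramér's exponent holds on the scale of the observed sample size, however heavy the tail of $\tau$. We do not claim that the prefactor is sharp for this particular consequence.

The upper bound in (4) follows from a maximal inequality and a lemma that locates $N(c)$.

**Theorem 2** *For any i.i.d. real sequence $(X_i)$, any $0<\delta\le1/2$ and any integers $1\le m\le m'$,*

$$P\Big(\min_{m\le n\le m'}p_n\le\delta\Big)\le3\delta\Big(1+9L\log\frac{m'}{m}\Big).$$

The order $\delta L\log(m'/m)$ is familiar from repeated significance tests for Gaussian data (Siegmund 1985). Here it holds for every distribution.

Since run times are nonnegative, $P(T_{a+b}\le c)\le P(T_a\le c)P(T_b\le c)$. Thus $N=N(c)$ satisfies

$$P(N\ge a+b)\le P(N\ge a)P(N\ge b)\qquad\text{for all integers } a,b\ge1. \tag{5}$$

This is the "new better than used" property of reliability theory. The next lemma is of a standard type there (Barlow and Proschan 1975), and its proof is in the appendix.

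**Lemma 1** *Let $N$ be a finite, nonnegative, integer-valued random variable satisfying (5). Then $EN<\infty$, and $P(N<a)\le a/(EN+1)$ for every integer $a\ge1$. If $EN>0$, then $P(N\ge j\lceil e\,EN\rceil)\le e^{-j}$ for every integer $j\ge1$.*

We turn to Theorem 2. The first step shows that an exceedance changes little when a short block of summands is replaced by its median. It adapts the block argument of Peres (2004) for the noise stability of weighted majority, which Blais, O'Donnell and Wimmer (2010) extended to product distributions. The factor $q\sqrt{\log(1/q)}$ arises as in Kane (2014).

Let $\mu_l$ be a median of $S_l$, with $\mu_0=0$.

**Lemma 2** *Suppose that $X$ has no atoms. Let $k,t\ge1$ and $l\ge0$ be integers with $kl\le t$, and let $q=P(S_t\ge b)>0$. Then*

$$P\big(\{S_t\ge b\}\,\triangle\,\{S_{t-l}+\mu_l\ge b\}\big)\le q\sqrt{\frac{2\log(1/q)}{k}}.$$

**Proof.** We may assume that $l\ge1$. Let $Y_1,\ldots,Y_k$ be the sums over $k$ disjoint blocks of $l$ indices in $\{1,\ldots,t\}$, with $Y_1=S_t-S_{t-l}$. The signs $\xi_i$ of $Y_i-\mu_l$ are independent and uniform on $\{-1,1\}$. Put

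$$D=\{S_t\ge b\},\qquad D_i=\{S_t-Y_i+\mu_l\ge b\}.$$

Whenever $I(D)-I(D_i)$ is nonzero it equals $\xi_i$. Therefore

$$I(D\triangle D_i)=\xi_i\,(I(D)-I(D_i)).$$

The event $D_i$ is independent of $\xi_i$, so $P(D\triangle D_i)=E[\xi_iI(D)]$. By symmetry this is the same for every $i$. With $R=\xi_1+\cdots+\xi_k$ we obtain

$$P(D\triangle D_1)=\frac qk\,E[R\mid D].$$

For $\lambda>0$, Jensen's inequality gives

$$\exp(\lambda E[R\mid D])\le E[e^{\lambda R}\mid D]\le e^{k\lambda^2/2}/q.$$

Optimizing over $\lambda$ yields $E[R\mid D]\le\sqrt{2k\log(1/q)}$. ■

For integers $t\ge1$ and $k\ge2$, define the *window*

$$W(t,k)=\{n:\ t-\lfloor t/k\rfloor\le n\le t\}.$$

The next lemma shows that exceedances of equal probability nearly coincide within a short window.

**Lemma 3** *Let $X$ be arbitrary, let $0<\delta<1$, and suppose that $\rho=\sqrt{2L/k}<1$. For each $n\in W(t,k)$ let $A_n$ be an exceedance at $n$.*

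*(a) If every $P(A_n)\le\delta$, then $P(\bigcup_nA_n)\le\delta(1+\rho)/(1-\rho)$.*

*(b) If every $P(A_n)\ge\delta$, then $P(\bigcap_nA_n)\ge\delta(1-\rho)/(1+\rho)$.*

**Proof.** Suppose first that $X$ has no atoms. Given $q\in(\delta/2,1)$, choose $b$ so that $D=\{S_t\ge b\}$ has probability $q$. Put $F_n=\{S_n+\mu_{t-n}\ge b\}$. Since $\log(1/q)<L$, Lemma 2 gives

$$P(D\triangle F_n)<\rho q\qquad\text{for all } n\in W(t,k). \tag{6}$$

We now use Lévy's reflection argument. Let $m$ be the left end of the window, and let $\sigma$ be the first $n$ in the window at which $F_n$ occurs. On $\{\sigma=n\}$, the event $D$ occurs if $S_t-S_n\ge\mu_{t-n}$. The latter event is independent of $\{\sigma=n\}$ and has probability at least $1/2$. Summing over $n>m$ gives $P(m<\sigma\le t)\le2P(D\setminus F_m)$. Hence

$$P\Big(\bigcup_nF_n\Big)\le P(F_m)+2P(D\setminus F_m)=q+P(D\triangle F_m)\le q(1+\rho). \tag{7}$$

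The same argument applies to the complements of $F_n$ and $D$, using the event $S_t-S_n\le\mu_{t-n}$. It gives

$$P\Big(\bigcap_nF_n\Big)\ge q-P(D\triangle F_m)\ge q(1-\rho). \tag{8}$$

For (a), take $q=\delta/(1-\rho)$; the claim is trivial if this is at least one. By (6), $P(F_n)>\delta\ge P(A_n)$. Both events are exceedances at $n$, so $A_n\subset F_n$, and (7) applies.

For (b), take $q=\delta/(1+\rho)$. By (6), $P(F_n)<\delta\le P(A_n)$. So $F_n\subset A_n$, and (8) applies.

Now let $X$ be arbitrary and fix a small $\gamma>0$. Move the threshold of each $A_n$ to a nearby point that is not an atom of $S_n$, downward for a weak inequality and upward for a strict one. Then add independent Gaussian noise of small variance to each $X_i$. This produces exceedances $A_n'$ of an atomless walk with $P(A_n\triangle A_n')\le\gamma$. Apply (a) at level $\delta+\gamma$, or (b) at level $\delta-\gamma$, and let $\gamma\to0$. The window is finite and the bounds are continuous in $\delta$, so the lemma follows. ■

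**Proof.[Theorem 2]** Take $k=\lceil8L\rceil\le9L$. Then $\rho\le1/2$, and Lemma 3(a) gives

$$P\Big(\min_{n\in W(t,k)}p_n\le\delta\Big)\le3\delta\qquad\text{for every } t\ge1. \tag{9}$$

Set $t_0=m'$ and $t_{j+1}=t_j-\lfloor t_j/k\rfloor-1$. The windows $W(t_j,k)$ with $t_j\ge m$ cover $\{m,\ldots,m'\}$. Since $t_j\le m'e^{-j/k}$, there are at most $1+k\log(m'/m)$ of them. ■

Theorem 2 has the following by-product.

**Corollary 1** *Let $\delta_n\in(0,1/2]$ be nonincreasing, with $\sum_n\delta_n\log(1/\delta_n)/n<\infty$. Then, for every i.i.d. real sequence, almost surely $p_n>\delta_n$ for all large $n$.*

**Proof.** Apply Theorem 2 between $2^j$ and $2^{j+1}$ at level $\delta_{2^j}$. The function $\delta\log(2/\delta)$ increases on $(0,1/2]$, so the resulting bounds are summable by Cauchy's condensation test. Now use the Borel–Cantelli lemma. ■

For Gaussian steps this is the convergence half of the Kolmogorov–Erdős–Feller test (Feller 1943). Stated in terms of quantiles, that half therefore holds for every random walk. A different kind of universal law of the iterated logarithm is due to Klass (1976).

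The lower bound in (4) comes from a construction with two kinds of runs. *Ordinary* runs have negative outputs, and the more negative ones take longer. The sum is unusually large when no very negative run has appeared. A deadline can exploit this, because a very negative run overruns the budget and is discarded. This gains one factor $L$, at one scale of $n$. Rare *special* runs repeat the effect at many scales. Each leaves just enough time to place the overrun at its own scale.

**Lemma 4** *Let $\delta\le e^{-16}$ and $\ell=\lfloor\log(1/\delta)/8\rfloor$, and let $J$ be an integer with $0\le J\le\ell/2$. There are a budget $c$ and a finitely supported distribution, with $\tau$ a function of $X$, such that*

$$EN(c)\le2\cdot4^J-1\qquad\text{and}\qquad P(p_{N(c)}\le\delta)\ge(J+1)\,\ell\,\delta/16.$$

**Proof.** Note that $\ell\ge2$. For $0\le j\le J$ put

$$m_j=\ell4^j,\qquad h_j=2\ell+j\log8,\qquad \nu_j=\frac{\delta e^{h_j}}{8m_j},$$

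and let $\nu=\nu_0+\cdots+\nu_J$. Since $\nu_{j+1}=2\nu_j$, we have $\nu_0+\cdots+\nu_j<2\nu_j$. Also $h_J\le4\ell\le\frac12\log(1/\delta)$, so

$$2m_J\nu\le\delta e^{h_J}/2\le\sqrt\delta/2. \tag{10}$$

Let $K_j=\{m_j,\ldots,2m_j-1\}$ and $K=\bigcup_jK_j$. For $i\in K_j$ put $w_i=e^{-h_j/i}$. The numbers $w_i$ increase within each $K_j$. They also increase from one block to the next, because $h_{j+1}\le2h_j$ and $m_{j+1}=4m_j$. By (10), $\nu\le4^{-J}/8$. Therefore

$$\kappa_j:=1-\nu-w_{2m_j-1}\ \ge\ 1-\exp(-4^{-j})-4^{-j}/8\ \ge\ 4^{-j}/2. \tag{11}$$

Let $B=4m_J$, $H=B^{2m_J}$ and $c=3H/4$. A run is generated as follows.

- With probability $\nu_j$ it is special of type $j$. Then $X=H-B^{m_j}$ and $\tau=c-B^{2m_j}/2>0$.
- Otherwise it is ordinary and has a rank $r\in K\cup\{2m_J\}$. Then $X=-B^r$ and $\tau=B^r$. The ranks are distributed so that $P(\text{ordinary},\ r\le i)=w_i$ for $i\in K$.

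This is a probability distribution, by (11) and the monotonicity of $w_i$. The probability of an ordinary run of rank at least $2m_j$ is $\kappa_j$. A run of rank $2m_J$ takes time $H>c$, so $EN(c)\le1/\kappa_J-1\le2\cdot4^J-1$.

Fix $j$ and $i\in K_j$, and let $n=i+1$. Then $n\le2m_j\le B/2$. Put $b_n=H-B^n/2$, which is positive. We first bound $G_n(b_n)$.

With no special run, $S_n$ is negative. With exactly one, $H-S_n$ is a sum of $n$ powers of $B$. In that case $S_n\ge b_n$ forces every exponent to be at most $i$. So the special run has type at most $j$, and all the ordinary runs have rank at most $i$. Adding the probability of two or more special runs, and using (10),

$$G_n(b_n)\le 2n\nu_jw_i^{\,i}+\frac{(n\nu)^2}{2}\le4m_j\nu_je^{-h_j}+\frac\delta8=\frac\delta2+\frac\delta8<\delta. \tag{12}$$

Let $C_n$ be the event that the first $n$ runs consist of one special run of type $j$ and $i$ ordinary runs of rank at most $i$, and that run $n+1$ is ordinary of rank at least $2m_j$. On $C_n$ we have $S_n\ge H-nB^i\ge b_n$, so $p_n\le\delta$ by (12). On $C_n$ we also have

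$$T_n\le c-B^{2m_j}/2+iB^i\le c,\qquad T_{n+1}\ge c-B^{2m_j}/2+B^{2m_j}>c,$$

so $N(c)=n$. The events $C_n$ are therefore disjoint, and each implies $p_{N(c)}\le\delta$. Finally, by (11),

$$P(C_n)=n\nu_je^{-h_j}\kappa_j\ge\frac\delta8\cdot\frac{4^{-j}}2.$$

The block $K_j$ has $\ell4^j$ elements, so it contributes at least $\ell\delta/16$. There are $J+1$ blocks. ■

**Proof.[Theorem 1]** For the upper bound write $N=N(c)$. We may assume that $EN>0$. Since $\Lambda$ increases with $M$, it suffices to prove the bound with $M=EN$; this part of the argument does not need $M\ge1$. Let $k=\lceil8L\rceil$, and put

$$m=\max\{k,\lceil\delta(M+1)\rceil\},\qquad m'=\lceil L\rceil\lceil eM\rceil\le6L(M+1).$$

By Lemma 1, $P(N\ge m')\le e^{-L}=\delta/2$.

Next, $P(p_N\le\delta,\ N<m)\le8L\delta$. If $m=k$, this is the union bound over $1\le n<k$. Otherwise $m\le2\delta(M+1)$, and Lemma 1 gives $P(N<m)\le2\delta$.

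It remains to treat $m\le N<m'$, if this range is not empty. We have

$$m'/m\le\min\{M+1,\ 6L/\delta\},\qquad \log(6L/\delta)=L+\log(3L)\le2.11L.$$

Thus $\log(m'/m)\le2.11\Lambda$. Applying Theorem 2 and adding the three contributions,

$$P(p_N\le\delta)\le\delta\,(3.5+8L+57L\Lambda)\le75\,\delta L\Lambda.$$

The last step uses $L\ge\log4$ and $\Lambda\ge\log2$.

For the lower bound we may assume that $M$ is finite. If $\delta>e^{-16}$, then $L\Lambda<289$. In that case take $\tau=c=1$ and let $X$ be Bernoulli with mean $\delta$. Then $N(c)=1$ and $P(p_1\le\delta)=\delta$, which suffices.

If $\delta\le e^{-16}$, then $\ell\ge L/13$. Let $d=1+\lfloor\log_4((M+1)/2)\rfloor$, so that $M+2\le9^d$. Apply Lemma 4 with $J=\min\{\lfloor\ell/2\rfloor,d-1\}$. Then $EN(c)\le M$ and $J+1\ge\Lambda/26$. The failure probability is at least $\delta L\Lambda/(16\cdot13\cdot26)\ge\delta L\Lambda/6000$. ■

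Theorems 1 and 2 can be compared directly. For $2\le M\le1/\delta$, the worst deadline with $EN(c)\le M$ is as harmful, up to a constant, as the worst case of inspecting the first $M$ sample sizes and reporting the most extreme one.

### 2.3 An Exact Asymptotic Without Moment Conditions on the Output

The distribution in Lemma 4 depends on $\delta$ and on the budget. We now fix the distribution and let $c\to\infty$. Put $g(c)=E\min(\tau,c)$, and consider the condition

$$\frac{c\,P(\tau>c)}{g(c)}\to0\qquad\text{as } c\to\infty. \tag{13}$$

This is the classical condition for relative stability of $T_n$ (Feller 1971, Section VII.7). It holds whenever $E\tau<\infty$.

**Theorem 3** *Let Assumption 1 hold, and fix the distribution of $\tau$.*

*(a) If (13) holds, then for every nonconstant $X$, however it depends on $\tau$, $p_{N(c)}$ converges in distribution to a uniform random variable on $(0,1)$.*

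*(b) If (13) fails, there is a joint distribution of $(X,\tau)$ with the given marginal such that $\limsup_{c\to\infty}P(p_{N(c)}\le\delta)>\delta$ for every $\delta\in(0,1)$.*

*(c) Suppose that $Ee^{\eta\tau}<\infty$ for some $\eta>0$. Let $\delta_c\in(0,1)$ satisfy $\log(1/\delta_c)=o(c^{1/3})$. If $X$ has no atoms, then*

$$\lim_{c\to\infty}\frac{P(p_{N(c)}\le\delta_c)}{\delta_c}=1.$$

*For arbitrary $X$, the upper limit of this ratio is at most one.*

Part (a) is a version of the theorem of Anscombe (1952) in which the normalized sums need not have any limit distribution. Part (b) is proved in the appendix.

**Proof.[Theorem 3(a) and (c)]** For any window $W$, we have

$$P\Big(\max_{n\in W}p_n\le\delta\Big)-P(N(c)\notin W)\ \le\ P(p_{N(c)}\le\delta)\ \le\ P\Big(\min_{n\in W}p_n\le\delta\Big)+P(N(c)\notin W). \tag{14}$$

For (a), let $n_c=c/g(c)$, which tends to infinity. Fix $x>0$ and let $n=\lfloor xn_c\rfloor$. By (13), the probability that one of $\tau_1,\ldots,\tau_n$ exceeds $c$ tends to zero. Also by (13),

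$$E[\min(\tau,c)^2]=2\int_0^cuP(\tau>u)\,du=o(c\,g(c)).$$

So $c^{-1}\sum_{i\le n}\min(\tau_i,c)$ has mean tending to $x$ and variance tending to zero. Hence $T_n/c\to x$ in probability for every $x>0$, and $N(c)/n_c\to1$ in probability.

Fix a large $k$, and take $W=W(t,k)$ with $t=\lfloor n_c(1+1/(2k))\rfloor$. Then $P(N(c)\notin W)\to0$. For any $\delta'\in(0,\delta)$ and all large $c$, (3) gives $\delta'\le P(p_n\le\delta)\le\delta$ throughout $W$. Apply Lemma 3 to both sides of (14). Letting $c\to\infty$, then $k\to\infty$, and then $\delta'\uparrow\delta$ proves (a).

For (c), use the same window with $n_c=c/E\tau$ and $k=\lceil c^{1/3}\rceil$, and let $m$ be its left end. Then

$$P(N(c)\notin W)\le P(T_m>c)+P(T_t\le c).$$

Both $c-ET_m$ and $ET_t-c$ are positive and of order $c^{2/3}$, while $m$ and $t$ are of order $c$. Chernoff's inequality bounds the right side by $2\exp(-\gamma c^{1/3})$, for some $\gamma>0$ and all large $c$. This is $o(\delta_c)$. Moreover $\rho^2=2\log(2/\delta_c)/k\to0$. The claims follow from (3), (14) and Lemma 3. ■

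### 2.4 Tail Bounds in General Settings

The proof of the upper bound in Theorem 1 used nothing about $N(c)$ except property (5) of its marginal distribution. We use this observation to allow other sample sizes and other estimators.

Let $(Z_i)$ be i.i.d. Call a sequence of estimators $\hat\theta_n$ *additive* if, for each real $u$, there is a real function $f_u$ such that

$$\{\hat\theta_n\ge u\}=\Big\{\sum_{i=1}^nf_u(Z_i)\ge0\Big\}\qquad\text{for all } n\ge1.$$

A ratio estimator $\sum X_i/\sum Y_i$ with $Y_i>0$ is additive, with $f_u(x,y)=x-uy$. This covers the regenerative method and self-normalized importance sampling with positive weights. The sample quantile that leaves a fraction $\gamma$ of the data at or above it is additive, with $f_u(z)=I(z\ge u)-\gamma$.

**Theorem 4** *Let $N$ be a finite, nonnegative, integer-valued random variable satisfying (5), with arbitrary dependence on the i.i.d. data. Let $0<\delta\le1/2$ and $\Lambda=\min\{L,\log(EN+2)\}$.*

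*(a) For sums, $P(p_N\le\delta)\le75\,\delta L\Lambda$.*

*(b) Let $\hat\theta_n$ be additive, and let $u_n$ be nonincreasing with $P(\hat\theta_n\ge u_n)\le\delta$ for every $n$. Put $n^*=n-\lfloor n/k\rfloor$, where $k=\lceil8L\rceil$. Then*

$$P(N\ge1,\ \hat\theta_N\ge u_{N^*})\le75\,\delta L\Lambda.$$

**Proof.** Part (a) was established in the proof of Theorem 1. That proof used only two facts about the events $\{p_n\le\delta\}$: each has probability at most $\delta$, and they satisfy (9). We check both for the events $\{\hat\theta_n\ge u_{n^*}\}$.

The first holds because $u_{n^*}\ge u_n$. For the second, let $n\in W(t,k)$. Then $n^*\le t^*\le n$, so

$$\{\hat\theta_n\ge u_{n^*}\}\subset\{\hat\theta_n\ge u_{t^*}\}\subset\{\hat\theta_n\ge u_n\}.$$

The middle events thus have probability at most $\delta$. They are exceedances of the single random walk with steps $f_{u_{t^*}}(Z_i)$. By Lemma 3(a), their union over the window has probability at most $3\delta$. ■

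Now suppose that $r$ processors replicate $(X,\tau)$ independently. Processor $j$ starts new runs as long as its elapsed time is at most $c_j$, and finishes every run that it starts. All outputs are pooled. Glynn and Heidelberger (1991) study such schemes, including the bias that arises if unfinished runs are discarded instead.

**Corollary 2** *Under Assumption 1, the bounds of Theorem 4 hold for the pooled sample, with $N$ its size, for every $r$ and all budgets $c_1,\ldots,c_r$.*

**Proof.** Cut a single i.i.d. sequence into $r$ successive segments, ending segment $j$ as soon as its total run time exceeds $c_j$. By the strong Markov property, the segments have the joint distribution of the processors' samples. So the pooled sample may be taken to be the first $N$ terms of this sequence.

Call a stretch of the sequence *long* if it contains $r$ disjoint intervals, in order, the $j$th of which has total run time greater than $c_j$. By induction on $j$, the $j$th segment ends no later than the $j$th interval of any such family. Thus $N\le n$ if and only if the first $n$ terms form a long stretch. If $N\ge a+b$, then neither the first $a-1$ terms nor the next $b-1$ terms form a long stretch. These two events are independent, with probabilities $P(N\ge a)$ and $P(N\ge b)$. This proves (5). ■

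## 3 APPENDIX

### 3.1 Proof for Section 2.2

**Proof.[Lemma 1]** By (5), $P(N\ge ja)\le P(N\ge a)^j$. Whenever $P(N<a)>0$, grouping terms in blocks of length $a$ gives

$$EN+1=\sum_{n\ge0}P(N\ge n)\le a\sum_{j\ge0}P(N\ge a)^j=\frac{a}{P(N<a)}.$$

This proves the first two claims. For the third, take $a=\lceil e\,EN\rceil$. Markov's inequality gives $P(N\ge a)\le1/e$, and so $P(N\ge ja)\le e^{-j}$. ■

### 3.2 Proof for Section 2.3

**Proof.[Theorem 3(b)]** Since (13) fails, there are $\epsilon>0$ and $c_j\uparrow\infty$ such that $q_j=P(\tau>c_j)$ satisfies $c_jq_j/g(c_j)\ge\epsilon$. Passing to a subsequence, assume that $q_1\le1/2$ and $q_{j+1}\le q_j^4$. Put $n_j=\lceil j/q_j\rceil$.

Choose positive numbers $a_1,b_1,a_2,b_2,\ldots$ in this order, so that each of $a_j$ and $b_j$ exceeds $n_j$ times the sum of all its predecessors. Let $V$ be uniform on $(0,1)$ and independent of $\tau$, and define

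$$X=\sum_{j\ge1}\Big(a_jI(V\le\sqrt{q_j})-b_jI(\tau>c_j)\Big).$$

Almost surely, only finitely many terms are nonzero.

Fix $j$ and write $N=N(c_j)$. Call a run *exceptional* if $V\le\sqrt{q_{j+1}}$ or $\tau>c_{j+1}$. The probability that $n_j$ runs include an exceptional one is at most $\gamma_j=2n_jq_j^2$, which tends to zero. Also $P(N\ge n_j)\le(1-q_j)^{n_j}\le e^{-j}$. So, with probability tending to one, $N\le n_j$ and no completed run is exceptional. We work on this event.

No completed run has $\tau>c_j$. Let $Q$ be the number of completed runs with $V\le\sqrt{q_j}$. Consider a fresh sample of size $N$ with no exceptional run. By the choice of the coefficients, its sum can be at least $S_N$ only if it has no run with $\tau>c_j$ and at least $Q$ runs with $V\le\sqrt{q_j}$. Since $V$ and $\tau$ are independent,

$$p_N\le(1-q_j)^NU_j+\gamma_j. \tag{15}$$

Here $U_j$ is the upper tail function $x\mapsto P(\mathrm{Bin}(n,\sqrt{q_j})\ge x)$, evaluated at $n=N$ and $x=Q$.

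We have $\sum_{i\le N+1}\min(\tau_i,c_j)\ge c_j$. Wald's identity therefore gives $EN+1\ge c_j/g(c_j)\ge\epsilon/q_j$. By Lemma 1, $P(N<a)\le aq_j/\epsilon$ for every integer $a\ge1$. It follows that $N\sqrt{q_j}\to\infty$ in probability, and that

$$\liminf_{j\to\infty}P(Nq_j\ge\epsilon/2)\ge1/2.$$

Given $N$, the count $Q$ is binomial with parameters $N$ and $\sqrt{q_j}$. Its largest conditional atom tends to zero in probability. As in (3), the conditional distribution function of $U_j$ given $N$ then converges uniformly, in probability, to the uniform one.

The factor $(1-q_j)^N$ is always at most one, and it is at most $e^{-\epsilon/2}$ when $Nq_j\ge\epsilon/2$. Hence (15) yields, for every $\delta\in(0,1)$,

$$\liminf_{j\to\infty}P(p_{N(c_j)}\le\delta)\ge\tfrac12\,\delta+\tfrac12\min\{1,\delta e^{\epsilon/2}\}>\delta.\qquad■$$

## REFERENCES

Anscombe, F. J. 1952. Large-sample theory of sequential estimation, *Proceedings of the Cambridge Philosophical Society* **48**, 600–607.

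Barlow, R. E., and F. Proschan. 1975. *Statistical Theory of Reliability and Life Testing*, Holt, Rinehart and Winston, New York.

Blais, E., R. O'Donnell, and K. Wimmer. 2010. Polynomial regression under arbitrary product distributions, *Machine Learning* **80**, 273–294.

Chen, X. 2008. A theory of truncated inverse sampling, arXiv:0810.5551.

Chi, Z. 2007. Uniform convergence of exact large deviations for renewal reward processes, *Annals of Applied Probability* **17**, 1019–1048.

Darling, D. A., and H. Robbins. 1967. Iterated logarithm inequalities, *Proceedings of the National Academy of Sciences* **57**, 1188–1192.

Deep, V., A. Bassamboo, and S. Juneja. 2025. Asymptotic optimality theory of confidence intervals of the mean, arXiv:2501.19126.

Feller, W. 1943. The general form of the so-called law of the iterated logarithm, *Transactions of the American Mathematical Society* **54**, 373–402.

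Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, Wiley, New York.

Garivier, A. 2013. Informational confidence bounds for self-normalized averages and applications, *Proceedings of the 2013 IEEE Information Theory Workshop*.

Glynn, P. W., and P. Heidelberger. 1991. Analysis of parallel replicated simulations under a completion time constraint, *ACM Transactions on Modeling and Computer Simulation* **1**, 3–23.

Glynn, P. W., and S. Juneja. 2008. A large deviations view of asymptotic efficiency for simulation estimators, *Proceedings of the 2008 Winter Simulation Conference*, 396–406.

Glynn, P. W., and S. Juneja. 2013. Asymptotic simulation efficiency based on large deviations, *ACM Transactions on Modeling and Computer Simulation* **23**(3).

Glynn, P. W., and W. Whitt. 1992. The asymptotic efficiency of simulation estimators, *Operations Research* **40**, 505–520.

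Howard, S. R., A. Ramdas, J. McAuliffe, and J. Sekhon. 2021. Time-uniform, nonparametric, nonasymptotic confidence sequences, *Annals of Statistics* **49**, 1055–1080.

Kane, D. M. 2014. The average sensitivity of an intersection of half spaces, *Research in the Mathematical Sciences* **1**, article 13.

Klass, M. J. 1976. Toward a universal law of the iterated logarithm, Part I, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **36**, 165–178.

Peres, Y. 2004. Noise stability of weighted majority, arXiv:math/0412377.

Petrov, V. V. 1995. *Limit Theorems of Probability Theory*, Oxford University Press, Oxford.

Siegmund, D. 1985. *Sequential Analysis: Tests and Confidence Intervals*, Springer-Verlag, New York.

Zamparo, M. 2023. Large deviation principles for renewal–reward processes, *Stochastic Processes and their Applications* **156**, 226–245.
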